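# Random Linear Networks Are Generically Globally Identifiable Almost Up to the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear network on $n$ nodes with an independent unknown scalar coefficient on each edge. Suppose that $\beta n$ nodes are excited, $\gamma n$ are measured, and every node is at least one of the two. The transfer matrix has $\beta\gamma n^2$ entries, which bounds the number of identifiable edges. We prove that random topologies asymptotically attain this bound, with global uniqueness. Let $\beta,\gamma$ stay bounded away from zero, and include each directed edge independently with probability $p$, where $\kappa\log n/n\le p\le\beta\gamma-n^{-1/100}$ and $\kappa$ is a large constant. With probability tending to one, the transfer matrix determines generic coefficients uniquely. It also determines the topology, up to an unavoidable operation. Every compatible network with no more edges is obtained by reversing cycles of unexcited nodes or of unmeasured nodes. For fixed $p>0$, the least number of excitations plus measurements is therefore asymptotic to $\max\{1,2\sqrt p\}\,n$. The proof uses a rank test that is sufficient for generic global identifiability on arbitrary topologies. The uniqueness statements extend to rational transfer functions with generic coefficients at any prescribed orders.

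**Index Terms.** Identification, network analysis and control, linear systems, random graphs.

## I. Introduction

In a linear network, each node signal is a weighted sum of other node signals, plus an input if the node is excited. The weights are unknown, and the data are the transfer matrix from the excited nodes to the measured nodes. Recovery of the weights has two elementary requirements. Every node with an edge must be excited or measured [3], and the edges must not outnumber the entries of the transfer matrix. We call the second requirement the counting bound.

When all nodes are excited, or all are measured, generic identifiability is characterized by disjoint paths [2]. When both selections are partial, the equations become nonlinear. Conditions for global uniqueness are then known for trees and loops [3], acyclic networks [4], [5], single modules [6], and separable networks with known internal coefficients [8]. For arbitrary topologies, Legat and Hendrickx gave a rank test for local uniqueness and asked whether it also ensures global uniqueness [7]. Hansson showed that it does not [1].

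Hansson's basic example has nine edges and a $3\times3$ transfer matrix, so it lies exactly on the counting bound. His larger example is built around it. This raises two questions. Can global uniqueness be certified by another rank computation? Is the ambiguity typical, or does it usually disappear below the bound?

This paper gives such a certificate and answers the second question for random topologies. Let fractions $\beta$ and $\gamma$ of the nodes be excited and measured. Assume that both fractions stay bounded away from zero and that the two selections cover all nodes. Draw the edges independently with probability $p$. From $p=\kappa\log n/n$ up to $p=\beta\gamma-n^{-1/100}$, the network is generically globally identifiable with probability tending to one. From $p=\beta\gamma+n^{-1/100}$ on, local identifiability fails by counting. The two notions thus have the same sharp upper threshold. In the identifiable range, we also determine all sparsest networks compatible with generic data when the topology is unknown.

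Several ideas come from other subjects. Connelly's condition for global rigidity uses the fact that all solutions of a generic instance share a tangent space [9]. Gortler, Theran, and Thurston compare images of different graphs in a similar way [10]. Thresholds for the rigidity of random graphs [11], [12] are analogues of our theorem, although we do not use them. The last step of our topology recovery follows the sparsest-vector argument of Spielman, Wang, and Wright [14].

The certificate is only a sufficient condition, and the threshold is asymptotic. We prove uniqueness and do not give an efficient recovery algorithm.

Section II fixes the notation, and Section III proves the rank test. Section IV gives deterministic conditions for recovering the topology. Section V verifies them for random networks. Section VI states the threshold and its consequence for allocating excitations and measurements. Section VII treats transfer functions.

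## II. Network Description and Identifiability

We use the scalar formulation of [7] and [1]. Let $E$ be a set of $m$ pairs $(i,j)$ of distinct nodes in $\{1,\dots,n\}$, where $(i,j)$ is an edge from $j$ to $i$. Write
$$N_i^-=\{j:(i,j)\in E\},\qquad N_j^+=\{i:(i,j)\in E\},$$
and let $N^+(J)=\bigcup_{j\in J}N_j^+$. The matrix $G=G(\theta)$ has the entries of $\theta\in\mathbb C^m$ in the positions $E$ and is zero elsewhere.

Let $\mathcal B$ and $\mathcal C$ be the sets of excited and measured nodes. The matrices $B$ and $C$ consist of the corresponding columns and rows of the identity. The network is *well posed* if $M=I-G$ is invertible. Its transfer matrix is then
$$\Phi(\theta)=CTB,\qquad T=M^{-1}.\tag{1}$$

A property is *generic* if it holds outside the zero set of a nonzero polynomial. The structure is *generically globally identifiable* if, for generic $\theta$, no other well-posed vector in $\mathbb C^m$ gives $\Phi(\theta)$. This implies uniqueness almost everywhere among real coefficients, and under any spectral-radius bound. *Generic local identifiability* requires uniqueness only near $\theta$. It holds exactly when the Jacobian of $\Phi$ has rank $m$ at some point [7].

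Let $P$ be the set of unmeasured nodes and $Q$ the set of unexcited nodes. Denote the columns of $U=CT$ by $u_i$ and the rows of $V=TB$ by $v_j^T$. The vectors $u_i$ with $i\in\mathcal B$ and $v_j$ with $j\in\mathcal C$ are columns and rows of $\Phi$, so they are data. From $UM=C$ and $MV=B$ we obtain
$$u_j=\sum_iG_{ij}u_i\quad(j\in P),\qquad v_i=\sum_jG_{ij}v_j\quad(i\in Q).\tag{2}$$
Let $M_P$ consist of the columns of $M$ indexed by $P$. These columns form a basis of $\ker U$.

The derivative of $\Phi$ in a direction $\Delta$ supported on $E$ is $U\Delta V$. Its range is
$$L=\operatorname{span}\{u_iv_j^T:(i,j)\in E\}.$$
Define
$$X(u)=\{x:ux^T\in L\},\qquad K_i=N_i^-\cup(\{i\}\cap P),\qquad W_i=\langle K_i\rangle,$$
where $\langle J\rangle=\operatorname{span}\{v_j:j\in J\}$. The first identity in (2) gives
$$W_i\subseteq X(u_i).\tag{3}$$
Primes denote the same objects for a competing network. Reversing all edges and exchanging $\mathcal B$ with $\mathcal C$ transposes $\Phi$. We call the result the *transposed structure*.

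One ambiguity is unavoidable when the topology is unknown. A *monomial matrix* is a permutation matrix times an invertible diagonal matrix. Let $\Pi_1,\Pi_2$ be monomial, with $\Pi_1B=B$ and $C\Pi_2=C$, and suppose that
$$I-G'=\Pi_1(I-G)\Pi_2\tag{4}$$
has unit diagonal. Then $G'$ has the same transfer matrix and the same number of edges as $G$. We call $G'$ a *cycle reversal* of $G$, and we include $G$ itself.

To explain the name, let $P\cap Q=\emptyset$. A nonzero diagonal in (4) forces the two permutations to follow disjoint directed cycles, each inside $Q$ or inside $P$. The unit diagonal then fixes the scale factors, and these cycles run backward in $G'$. The row operation is familiar from cyclic causal models [13].

We use standard facts about constructible sets [16]. These are the sets obtained from polynomial equations by Boolean operations and projections. Either such a set or its complement contains the generic points. Its dimension is at most the dimension of its image under a projection plus the largest fiber dimension. In particular, the following holds.

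**Dimension principle.** *Consider a constructible set of pairs $(t,a)$, where $t$ ranges over a set of dimension $d$ and $a$ over a vector space. If the set of $a$ paired with each fixed $t$ has codimension greater than $d$, then a generic $a$ occurs in no pair.*

## III. A Rank Test for Global Identifiability

The space $L$ is defined from the true network. For generic data, it is shared by every competitor that has no more edges.

**Lemma 1.** *Suppose that the Jacobian has rank $m$ at some point, and let $\theta$ be generic. Let $G'$ be well posed, with zero diagonal, at most $m$ nonzero entries, and transfer matrix $\Phi(\theta)$. Then $G'$ has exactly $m$ nonzero entries, the corresponding matrices $u_i'v_j'^T$ form a basis of $L$, and all principal minors of $T'$ are nonzero.*

*Proof.* For each edge set $E'$ with $|E'|\le m$, let $\mathcal Y_{E'}$ be the Zariski closure of its set of transfer matrices. This variety is irreducible and has dimension at most $|E'|$. The variety $\mathcal Y=\mathcal Y_E$ has dimension $m$.

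Call a network with support $E'$ degenerate if its Jacobian has rank below $m$ or a principal minor of $T'$ vanishes. The transfer matrices of degenerate networks form a set of dimension below $m$. Indeed, if the rank is below $m$ everywhere, then $\dim\mathcal Y_{E'}<m$. Otherwise the degenerate parameters lie in a proper algebraic subset, because all principal minors equal one at $G'=0$.

Remove from $\mathcal Y$ the closures of these finitely many sets, its singular points, and its intersections with the varieties $\mathcal Y_{E'}\ne\mathcal Y$. The removed set has dimension below $m$, so $\Phi(\theta)$ avoids it for generic $\theta$. Then $G$ and $G'$ are nondegenerate, and both of their supports give the variety $\mathcal Y$. The ranges of both Jacobians are $m$-dimensional subspaces of the $m$-dimensional tangent space to $\mathcal Y$ at $\Phi(\theta)$. They therefore coincide. ∎

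**Lemma 2.** *Suppose that the Jacobian has rank $m$ at $\theta$. If $u_i\ne0$, then the vectors $v_j$, $j\in K_i$, are independent. If $v_j\ne0$, then the vectors $u_i$, $i\in N_j^+\cup(\{j\}\cap Q)$, are independent.*

*Proof.* A relation $\sum_{j\in K_i}c_jv_j=0$ gives $\sum_jc_ju_iv_j^T=0$. If $i\in P$, use (2) to replace $u_iv_i^T$ by $\sum_lG_{li}u_lv_i^T$. All terms now belong to distinct edges, so their coefficients vanish. Hence $c_j=0$ for $j\in N_i^-$. If $i\in P$, then $u_i\ne0$ makes some $G_{li}$ nonzero, so $c_i=0$ too. The second statement follows by transposition. ∎

For $j\in P$, define
$$Z_j=\bigcap_{i\in\mathcal B:\ j\in K_i}X(u_i).\tag{5}$$
By (3), this space contains $v_j$.

**Theorem 1.** *Suppose that every unmeasured node has an outgoing edge. Suppose also that, at one well-posed point, the Jacobian has rank $m$ and $\dim Z_j\le1$ for all $j\in P$. Then the structure is generically globally identifiable.*

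*Proof.* Where the rank is $m$, the space $Z_j$ is isomorphic to the solution space of the linear equations $u_ix^T=U\Delta^{(i)}V$. The unknowns are $x$ and one matrix $\Delta^{(i)}$, supported on $E$, for each $i$ in (5). The coefficients are rational in $\theta$, so both rank conditions hold generically.

Let $\theta$ be generic and let $\Phi(\theta')=\Phi(\theta)$. Lemma 1 gives $L'=L$. Since $u_i'=u_i$ for $i\in\mathcal B$, we have $v_j'\in Z_j'=Z_j$ for $j\in P$. The outgoing edge of $j$ and the full rank give $v_j\ne0$. Thus $v_j'=\lambda_jv_j$ for a scalar $\lambda_j$. For measured $j$, the same holds with $\lambda_j=1$.

Every $u_i$ is nonzero. For measured $i$ this follows from $T_{ii}\ne0$. For $i\in P$, it follows because (2) writes $u_iv_i^T$ as a nontrivial combination of basis elements of $L$. Row $i$ of $MV=M'V'$ reads
$$(1-\lambda_i)v_i=\sum_{j\in N_i^-}(G_{ij}-\lambda_jG_{ij}')v_j.$$
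Lemma 2 gives $\lambda_i=1$ for all $i\in P$ and $G_{ij}=\lambda_jG_{ij}'$ for all edges. Hence $G'=G$. ∎

The test involves ranks of matrices of polynomial size and can be evaluated at a random point. It may also be applied to the transposed structure. With full measurement it reduces to the local test. In the six-node example of [1], the space $L$ contains all $3\times3$ matrices. Each $Z_j$ then has dimension three, and the test fails, as it must.

## IV. Recovering the Topology

From now on, $P\cap Q=\emptyset$. We apply Theorem 1 at a point where many coefficients vanish.

Partition the nodes into $\nu$ *blocks*. Choose a *skeleton*, meaning a set of edges of $E$ from $\mathcal B$ to $Q$, each with both ends in one block. A *test point* is a well-posed $\theta_0$ whose nonzero coefficients lie on the skeleton or on edges from $P$ to $\mathcal B$. The sets $N_i^\pm$ and $K_i$, and the space $L$, are still defined using all of $E$.

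At a test point, (2) shows that the vectors $v_s$, $s\in\mathcal B$, form a basis of $\mathbb C^{\mathcal B}$. We take coordinates in this basis. The coordinates of every $v_j$ then depend only on the skeleton coefficients. Moreover, $\mathbb C^{\mathcal B}$ is the direct sum of the spaces $H_\Gamma=\langle\Gamma\rangle$ over the blocks $\Gamma$. Projection onto $H_\Gamma$ preserves every $W_i$. Applied to the rows of a matrix, it also preserves $L$.

Fix a number $\tau\ge1$ with
$$\nu\tau<\min_i|N_i^-|.\tag{6}$$
Call $x\in H_\Gamma$ *spread* if $x=0$, or if the spaces $\langle J\rangle$ with $J\subseteq\Gamma$ that contain $x$ have an intersection of dimension greater than $\tau$. Consider the following conditions.

- **(C1)** For all $l\ne i$, the vectors $v_j$, $j\in K_i\cup\{l\}$, are independent.
- **(C2)** For all $l\ne i$ and all $\Gamma$, we have $\dim(W_i\cap W_l\cap H_\Gamma)\le\tau$.
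- **(C3)** For all $j\in P$, we have $\bigcap_{i\in\mathcal B\cap N_j^+}W_i=\mathbb Cv_j$.
- **(C4)** For every block $\Gamma$, node $i_0$, and spread $x\in H_\Gamma$, any vectors $y_j\in H_\Gamma$ satisfying
$$\sum_{j\in P}M_{ij}y_j\in W_i+\mathbb Cx\qquad(i\ne i_0)\tag{7}$$
also satisfy $y_j\in\mathbb Cx+\mathbb Cv_j$ for all $j\in P$.
- **(C5)** For all $J\subseteq P$ with $|J|\ge2$, we have $|N^+(J)\setminus J|>\max_j|N_j^+|$.

**Proposition 1.** *Suppose that (6) and (C1)–(C5) hold for a test point $\theta_0$. Then the hypotheses of Theorem 1 hold at $\theta_0$. For generic $\theta$, every well-posed network on the same nodes with at most $m$ edges and transfer matrix $\Phi(\theta)$ is a cycle reversal of $G(\theta)$.*

*Proof.* We first verify the rank test. We then show that $L$ determines the directions of all the $u_i$, and finally compare the two networks.

*The rank test:* Work at $\theta_0$, and suppose that $U\Delta V=0$ with $\Delta$ supported on $E$. Then $\Delta V=M_Py$ for a matrix $y$ with rows $y_j^T$. Apply (C4) with $x=0$ to each block component. This gives $y_j=\lambda_jv_j$, so
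$$\sum_j\Delta_{ij}v_j=\sum_{j\in P}M_{ij}\lambda_jv_j$$
for every $i$. By (C1), the coefficient of $v_i$ gives $\lambda_i=0$ for $i\in P$. A second use of (C1) gives $\Delta=0$. The rank is therefore $m$.

If $u_i\xi^T=U\Delta V$, then $e_i\xi^T-\Delta V=M_Py$, where $e_i$ is the $i$th unit vector. Condition (C4) with $i_0=i$ and $x=0$ again gives $y_j\in\mathbb Cv_j$. Row $i$ then gives $\xi\in W_i$. Hence
$$X(u_i)=W_i\quad\text{for all }i.\tag{8}$$
Now (C3) gives $\dim Z_j=1$. It also gives every $j\in P$ an outgoing edge, since (6) and (C1) imply $|\mathcal B|\ge2$. Theorem 1 applies. By semicontinuity and (3), both (C1) and (8) persist on a Zariski open neighborhood of $\theta_0$.

*Rank-one matrices at the test point:* Put $L_i=L+\{u_i\xi^T:\xi\in\mathbb C^{\mathcal B}\}$. We claim the following at $\theta_0$.

(a) If $u$ is not a multiple of any $u_l$, then $\dim X(u)\le\nu\tau$.

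(b) If $u\notin\mathbb Cu_i$, then $\dim\{x\in W_i:ux^T\in L_i\}\le\nu\tau$.

Each space is the direct sum of its block components. If a claim fails, some component $X\subseteq H_\Gamma$ has dimension greater than $\tau$. Choose a nonzero $x\in X$ outside each of the finitely many spaces $\langle J\rangle$ that do not contain $X$. Then $x$ is spread, and $x\in W_l$ implies $X\subseteq W_l$. By (C2), this happens for at most one $l$. In case (b), that index is $i$.

Write $u=Ua$ and $ux^T=U\Delta V+u_i\xi^T$. In case (a), take any $i$ and $\xi=0$. Then
$$ax^T-\Delta V-e_i\xi^T=M_Py.$$
Project the rows onto $H_\Gamma$. By (C4), the projected rows of $y$ have the form $c_jx+\lambda_jv_j$. Since $\sum_{j\in P}M_{lj}\lambda_jv_j\in W_l$, we obtain
$$(a-M_Pc)_l\,x\in W_l$$
for all $l\ne i$, and in case (a) also for $l=i$. Thus $u=U(a-M_Pc)$ is a multiple of a single $u_l$, with $l=i$ in case (b). This contradiction proves both claims.

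*Passing to generic parameters:* We show that (a) holds generically. Otherwise it fails generically, and hence along a sequence $\theta_t\to\theta_0$. Choose violating unit vectors $u^{(t)}$, and subspaces $X_t\subseteq X(u^{(t)})$ of dimension $\lfloor\nu\tau\rfloor+1$. After passing to a subsequence, they converge to $u$ and $X$. Full rank gives $L(\theta_t)\to L(\theta_0)$, so $X\subseteq X(u)$ at $\theta_0$. By (a) and (8), $u$ is a multiple of some $u_i(\theta_0)$, and $X\subseteq W_i(\theta_0)$.

Let $w_t$ be a unit vector in the plane spanned by $u^{(t)}$ and $u_i(\theta_t)$, orthogonal to the latter. Then $w_tx^T\in L_i(\theta_t)$ for all $x\in X_t$. By (8), the space $L_i$ has constant dimension $m+|\mathcal B|-|K_i|$ near $\theta_0$, so it varies continuously. A limit point $w$ of the $w_t$ therefore satisfies $wx^T\in L_i(\theta_0)$ for all $x\in X$. It is a unit vector orthogonal to $u_i(\theta_0)$, contrary to (b).

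*Matching the rows:* Let $\theta$ be generic and let $G'$ be a competitor. Lemma 1 applies. Write $d_i$ and $d_i'$ for the in-degrees in the two networks. Both sequences sum to $m$.

For $i\in\mathcal B$, we have $u_i'=u_i\ne0$, so $W_i'\subseteq W_i$ by (3) and (8). Lemma 2 gives $d_i'\le d_i$. The vectors $u_l'$, $l\in Q$, are independent, because $Q\subseteq\mathcal C$ and the principal minors of $T'$ are nonzero. In particular, no two of them are multiples of the same $u_i$. Each $l\in Q$ falls under one of three cases.

1. The vector $u_l'$ is a multiple of $u_{\pi(l)}$ for some $\pi(l)\in Q$. Then (8) gives $d_l'\le d_{\pi(l)}$.
2. It is a multiple of $u_i$ for some $i\in\mathcal B$. Then $d_l'+d_i'\le\dim X(u_i)\le d_i+1$.
3. It is a multiple of no $u_i$. Then (a) gives $d_l'\le\nu\tau$.

In the resulting upper bound for $\sum_id_i'-\sum_{i\in\mathcal B}d_i$, a node in case 2 or 3 contributes at most $\nu\tau$. By (6), this is less than every $d_i$. The difference equals $\sum_{l\in Q}d_l$, so case 1 holds throughout and $\pi$ is a permutation of $Q$. Hence $U'=U\Pi$ for a monomial matrix $\Pi$ with $\Pi B=B$. The matrix $M''=\Pi M'$ satisfies $UM''=C=UM$.

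*Matching the measured columns:* Let $j\in\mathcal C$, and suppose that $M''_{ij}\ne0$ with $i\ne j$. If this entry comes from an edge of $G'$, then $v_j=v_j'\in X(u_i)=W_i$. Otherwise $j\in Q$ and $i=\pi(j)$, and the second identity in (2), applied to $G'$, gives the same conclusion. By (C1), we have $i\in N_j^+$.

If $j\notin Q$, then $M''_{jj}=M_{jj}=1$. Column $j$ of $M''-M$ is therefore supported on $N_j^+\cup(\{j\}\cap Q)$. It lies in $\ker U$, and $v_j\ne0$ by (C1). Lemma 2 shows that it is zero.

*Matching the unmeasured columns:* Both $M''$ and $M$ have $m+n$ nonzero entries. Hence $M''_P$ and $M_P$ are bases of $\ker U$ with equally many nonzero entries.

Consider a vector $M_Pc$, where $c$ has support $J$ and $|J|\ge2$. Up to scale, $c$ has $|J|-1$ parameters. For fixed $c$, the vanishing of an entry indexed by $J\cup N^+(J)$ is either impossible or imposes one condition on that row of $G$. By the dimension principle, for generic $\theta$ at most $|J|-1$ of these entries vanish, whatever $c$ is. Thus $M_Pc$ has at least $|N^+(J)\setminus J|+1$ nonzero entries. By (C5), this exceeds the number in every column of $M_P$.

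The columns of $M''_P$ must therefore be multiples of distinct columns of $M_P$. This proves (4) with $\Pi_1=\Pi^{-1}$. ∎

## V. Test Points for Random Networks

Fix $\alpha>0$. Let $\mathcal B$ and $\mathcal C$ cover the nodes, and put
$$\beta=|\mathcal B|/n\ge\alpha,\qquad\gamma=|\mathcal C|/n\ge\alpha,\qquad\varepsilon=n^{-1/100}.$$
After these sets are fixed, include each pair $(i,j)$ with $i\ne j$ in $E$ independently with probability $p$. *With high probability* means with probability tending to one as $n\to\infty$, uniformly in the permitted $\mathcal B,\mathcal C,p$. A *$q$-random set* contains each node independently with probability $q$. In this section we assume $|Q|\le|P|$, so that $|\mathcal B|\ge n/2$.

A minor of $M$ is a nonzero polynomial if its rows and columns can be matched through diagonal positions and edges with free coefficients. Different matchings give different monomials, so they cannot cancel. In particular, for generic skeleton coefficients, the vectors $v_j$, $j\in J$, are independent if the nodes of $J\cap Q$ have distinct skeleton in-neighbors in $\mathcal B\setminus J$.

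We find matchings greedily. If a node has $a$ unused candidates, each joined to it independently with probability $q$, then its step fails with probability at most $e^{-qa}$.

### A. Sparse networks

**Lemma 3.** *There is $\kappa=\kappa(\alpha)$ such that, for $\kappa\log n/n\le p\le\varepsilon$, with high probability some test point satisfies (6) and (C1)–(C5).*

*Proof.* Use one block and $\tau=pn/2$. Put $q=\kappa\log n/n$, and place each edge from $\mathcal B$ to $Q$ in the skeleton independently with probability $q/p$. Choose all coefficients permitted at a test point generically. We require polynomially many events below. By Chernoff's inequality or the greedy bound, each fails with probability at most $n^{-c\kappa}$, where $c=c(\alpha)>0$. A large $\kappa$ makes them hold simultaneously.

All in-degrees and out-degrees lie between $0.9pn$ and $1.1pn$, which gives (6). Any two nodes have at most $pn/10$ common in-neighbors. For $s\in\mathcal B$, let $D(s)$ consist of $s$ and its skeleton out-neighbors, and put
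$$R(s)=\{s\}\cup N^+(D(s)).$$
Then $|D(s)|\le2qn$ and $|R(s)|=o(n)$. Coordinate $s$ vanishes on $W_i$ for $i\notin R(s)$. The set $R(s)$ does not depend on edges leaving $P\setminus\{s\}$.

*Conditions (C1)–(C3):* Let $J$ be $K_i\cup\{l\}$ or $(N_i^-\cup N_l^-)\setminus\{i,l\}$. It has $o(n)$ elements and is determined without examining edges entering $J\cap Q$. Greedy matching, with at least $n/3$ candidates per step, shows that its vectors are independent. The first choice gives (C1). The second gives
$$\dim(W_i\cap W_l)\le|N_i^-\cap N_l^-|+4\le\tau.$$
For each $s\ne j$, a node $j\in P$ has an out-neighbor among the at least $n/3$ nodes of $\mathcal B\setminus R(s)$. This proves (C3).

*Condition (C4):* Since $|Q|\le|P|$, greedy matching pairs all but at most $\alpha n/2$ nodes of $Q$ with distinct skeleton in-neighbors in $P$. Let $O$ consist of these in-neighbors and the nodes of $\mathcal B\cap\mathcal C$. Then $|O|\ge\alpha n/2$.

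Fix $s,s'\in\mathcal B$ and $i_0$, and put $R=R(s)\cup R(s')\cup\{i_0\}$. Discard from $O$ the $o(n)$ nodes that lie in $R$ or whose partner does. Greedily give each $j\in(P\cap R)\setminus\{s,s'\}$ its own out-neighbor $o(j)$ in the remainder. The edges examined here are independent of $R$ and of the skeleton.

Match column $j$ of $M$ to row $o(j)$. If $o(j)\in P$, match column $o(j)$ to the row of its partner in $Q$. Match every other column in $P\setminus R$ to its diagonal position. This shows that the columns $P\setminus\{s,s'\}$ remain independent when the rows $R$ are deleted. Columns $s$ and $s'$ vanish outside $R$. Hence
$$\operatorname{supp}(M_Pc)\subseteq R\quad\Longrightarrow\quad\operatorname{supp}c\subseteq\{s,s'\}.\tag{9}$$

Suppose that (7) holds. If $x=0$, apply (9) with $s'=s$ to coordinate $s$ of the vectors $y_j$. This gives $y_j\in\mathbb Cv_j$.

A nonzero spread $x$ has at least two nonzero coordinates. Given $j\in P$, choose one with index $s'\ne j$. Subtract multiples of $x$ from all the $y_l$ to make their coordinate $s'$ zero. The sum in (7) then lies in $W_i$ for $i\notin R(s')\cup\{i_0\}$. Its coordinate $s$ therefore vanishes for $i\notin R$. By (9), coordinate $s$ of $y_j$ is zero for every $s\ne j$. This proves (C4).

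*Condition (C5):* Put $t=\lceil3/\alpha\rceil$. Any two nodes together have at least $1.5pn$ out-neighbors, which settles $|J|\le t$. Any $t$ nodes of $P$ together have at least $2pn$ out-neighbors in $\mathcal C$. Since $\mathcal C$ is disjoint from $P$, this settles $|J|>t$. ∎

### B. Dense networks

Near the counting bound, we need estimates that hold for all vector configurations at once. We use Nelson's theorem that, for $N\ge12$, there are at most $2^{N^3/4}$ representable matroids on $N$ labeled elements [15]. Thus lists of $N$ vectors have at most that many different rank functions. Put $h=\lceil n^{0.15}\rceil$.

**Lemma 4.** *With high probability, the following holds for all families of complex subspaces $A_1,\dots,A_n$ of dimension at most two, of which at most $h$ are nonzero. Put $f(J)=\dim\sum_{j\in J}A_j$, and let $\mathcal N$ be $\mathcal B$ or the set of all nodes. Then*
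$$\Big|\sum_{i\in\mathcal N}f(N_i^-)-|\mathcal N|\,\mathbb Ef(J)\Big|\le n^{0.9},$$
*where the expectation is over a $p$-random set $J$.*

*Proof.* There are at most $n^h2^{2h^3}=\exp(O(n^{0.45}))$ such functions, with values in $[0,2h]$. Add $i$ to $N_i^-$ with probability $p$. This changes the sum by at most $2h$ and makes the arguments independent $p$-random sets. By Hoeffding's inequality, a deviation of $n^{0.9}/2$ has probability at most $2\exp(-n^{0.8}/(8h^2))$. The exponent has order $n^{0.5}$, so a union bound completes the proof. ∎

**Lemma 5.** *For $\varepsilon\le p\le\beta\gamma-\varepsilon$, with high probability some test point satisfies (6) and (C1)–(C5).*

*Proof.* We fix the skeleton first. A dimension count then supplies the coefficients on the edges from $P$ to $\mathcal B$.

*The skeleton:* Put $\nu=\lfloor n^{0.95}\rfloor$ and $k=n/\nu$, so that $k\sim\varepsilon^{-5}$ and $h\sim k^3$. Distribute each of $P$, $Q$, and $\mathcal B\cap\mathcal C$ as evenly as possible among $\nu$ blocks. Each block has $k+O(1)$ nodes, of which $\beta k+O(1)$ are excited. Let the skeleton contain all edges from $\mathcal B$ to $Q$ within blocks, with fixed generic coefficients. Put $\tau=(1-\varepsilon/4)pk$. With high probability all degrees are $pn+O(n^{0.9})$, which gives (6).

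In each block, $|\Gamma\cap Q|\le|\Gamma\cap P|+1$. Match $\Gamma\cap Q$ greedily into $\Gamma\cap P$ while at least $\varepsilon^2k$ candidates remain. With high probability every step succeeds. The submatrix of $G$ with rows $Q$ and columns $P$ then satisfies
$$\operatorname{rank}G_{QP}\ge|Q|-o(\varepsilon n).\tag{10}$$

*Conditions (C1) and (C2):* Suppose that $J\subseteq\Gamma$ has at most $(\beta-\varepsilon/5)k$ elements and is chosen without examining edges entering $J\cap Q$. Greedy matching has at least $\varepsilon k/6$ candidates per step. The vectors indexed by $J$ are therefore independent, except with probability
$$2k\,e^{-p\varepsilon k/6},\tag{11}$$
which is smaller than every fixed negative power of $n$.

With high probability, for all $\Gamma$ and $i\ne l$,
$$|N_i^-\cap\Gamma|=pk+o(p\varepsilon k),\qquad|(N_l^-\setminus N_i^-)\cap\Gamma|=p(1-p)k+o(p\varepsilon k).$$
This follows from Hoeffding's inequality and $\sqrt k\log n=o(\varepsilon^2k)$. Since $p\le\beta-\varepsilon$, the bound (11) applies to $(K_i\cup\{l\})\cap\Gamma$ and proves (C1).

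Next take $(N_i^-\cap\Gamma)\setminus\{l\}$ and add the first $\lceil p\varepsilon k/2\rceil$ nodes of $(N_l^-\setminus N_i^-)\cap\Gamma$ other than $i$. They exist because $1-p\ge\varepsilon$. The bound (11) also applies to this set. Consequently
$$\dim(W_i\cap W_l\cap H_\Gamma)\le|N_l^-\cap\Gamma|+4-p\varepsilon k/2\le\tau,$$
which is (C2).

*Two estimates:* Put $p_1=\beta-\varepsilon/2$ and $p_2=\beta-\varepsilon/4$. Then
$$p/p_1\le\gamma-\varepsilon/2,\qquad p_1/p_2\le1-\varepsilon/4.$$
Independently of the graph, form nested sets $J\subseteq J_1\subseteq J_2$ by successive thinning, so that they are $p$-, $p_1$-, and $p_2$-random. By (11) and Markov's inequality, with high probability the skeleton has the following property. In every block, $J_2\cap\Gamma$ indexes independent vectors with probability at least $1-1/n$. Fix a graph with all the preceding properties and that of Lemma 4.

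Let $x\in H_\Gamma$ be spread, and let bars denote images in $\overline H=H_\Gamma/\mathbb Cx$. Suppose that $x\ne0$ and that $J_2\cap\Gamma$ indexes independent vectors. If $x\in\langle J_2\cap\Gamma\rangle$, its expansion has more than $\tau$ terms, because $x$ is spread. They all survive in $J_1$ with probability at most $(1-\varepsilon/4)^\tau\le1/n$. Thus, for every spread $x$, the vectors $\bar v_j$, $j\in J_1\cap\Gamma$, are independent with probability at least $1-2/n$. Call such a set $J_1$ good.

Write $F(J)=\operatorname{span}\{\bar v_j:j\in J\cap\Gamma\}$ and $F_i=F(N_i^-)$. Let $S\subseteq\overline H$ have dimension $\rho\ge1$. For good $J_1$, put $S\cap F(J_1)$ in echelon form in the basis indexed by $J_1\cap\Gamma$. There are at most $\rho$ leading positions, and $\dim(S\cap F(J))$ is at most the number of them that lie in $J$. Hence
$$\mathbb E\dim(S\cap F(J))\le(\gamma-\varepsilon/2+2/n)\rho.$$
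This dimension is the rank of the $\bar v_j$, $j\in J\cap\Gamma$, minus their rank modulo $S$. Two applications of Lemma 4 give
$$\sum_{i=1}^n\dim(S\cap F_i)\le(\gamma-\varepsilon/3)\,n\rho.\tag{12}$$
Inequalities of this form define subspace designs in coding theory [17].

Next let $j\in P$, and let $y\in H_\Gamma$ lie outside $\mathbb Cx+\mathbb Cv_j$. For good $J_1$ containing $j$, either $\bar y\notin F(J_1)$ or the expansion of $\bar y$ uses an index other than $j$. That index is absent from $J$ with probability at least $\varepsilon/2$. The event that $j\in J$ and $\bar y\notin F(J)$ thus has probability at least $(p-2/n)\varepsilon/2$. Its indicator is the increase in rank caused by attaching the extra vector $\bar y$ to node $j$. Lemma 4 gives
$$|\{i\in\mathcal B\cap N_j^+:\bar y\notin F_i\}|\ge\varepsilon^2n/5.\tag{13}$$

For $i\notin\Gamma$, the space $F_i$ is the image of $W_i\cap H_\Gamma$. Every vector outside $\mathbb Cv_j$ has a block component outside $\mathbb Cv_j$. Therefore (13), with $x=0$, proves (C3).

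*Condition (C4):* Let $a$ collect the coefficients on the edges from $P$ to $\mathcal B$. In our coordinates, neither the spaces $F_i$ nor the rows of $M$ indexed by $Q$ depend on $a$. Fix $\Gamma$ and $i_0$. A solution of (7) satisfies
$$\sum_{j\in P}M_{ij}\bar y_j\in F_i\qquad(i\notin\Gamma\cup\{i_0\}).\tag{14}$$
Associate with it a subspace $S\subseteq\overline H$ minimizing
$$|\{j\in P:\bar y_j\notin S\}|+h\dim S.$$
Put $\rho=\dim S$ and $D=\{j\in P:\bar y_j\notin S\}$. Comparison with $\overline H$ gives $|D|=O(hk)$. Minimality also shows that every proper subspace of $S$ omits at least $h$ of the vectors $\bar y_j$ with $j\notin D$.

There are finitely many choices of $\rho$ and $D$. For each, the data $(x,S,(\bar y_j)_{j\in D})$ range over a set of dimension $O(hk^2)=O(n^{1/4})$. All conditions involved are constructible. By the dimension principle, it suffices to fix these data and show that the vectors $a$ allowing a violation of (C4) have codimension at least $\varepsilon^2n/6$.

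If $\rho=0$, all the $\bar y_j$ are fixed. Apply (13) to a vector $y_j$ violating (C4). Each node counted there, apart from the $O(k)$ nodes omitted in (14), imposes a nontrivial affine condition on its own row of $G$. These conditions involve disjoint coordinates of $a$, which gives the required codimension.

Now let $\rho\ge1$. We first bound the dimension of the set of possible $\bar y$. By (10), there are $|Q|-o(\varepsilon n)$ rows in $Q\setminus(\Gamma\cup\{i_0\})$ that remain independent on the columns $P\setminus D$. Call this set of rows $Q_1$. It defines a surjective linear map from $S^{P\setminus D}$ to $S^{Q_1}$. By (14), component $i$ of the image is confined to a translate of $S\cap F_i$. The possible $\bar y$ therefore form a set of dimension at most
$$(|P|-|Q|+o(\varepsilon n))\rho+\sum_{i\in Q}\dim(S\cap F_i).\tag{15}$$

Fix one such $\bar y$. Removing fewer than $h$ of its vectors in $S$ leaves a spanning set of $S$. We can therefore select $g=\lfloor h/\rho\rfloor$ disjoint bases of $S$ among them. Let $f(J)$ be the rank of the selected vectors indexed by $J$. The selected vectors span at most $h^\rho$ proper subspaces, and each omits at least $g$ of them. Hence, for $p$-random $J$,
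$$\Pr(f(J)<\rho)\le h^\rho e^{-pg}\le1/n,$$
where we used $\rho=O(k)$ and $pg\ge\varepsilon k^2/3$.

For an excited node $i$ in (14), the solutions in row $i$ of $G$ form an empty set or an affine space of codimension at least $f(N_i^-)-\dim(S\cap F_i)$. By Lemma 4, the total codimension in $a$ is at least
$$(|\mathcal B|-o(\varepsilon n))\rho-\sum_{i\in\mathcal B}\dim(S\cap F_i).\tag{16}$$
Subtract (15) from (16) to allow $\bar y$ to vary. Since $|\mathcal B|+|Q|-|P|=\gamma n$, inequality (12) leaves codimension at least
$$(\gamma n-o(\varepsilon n))\rho-(\gamma-\varepsilon/3)n\rho\ge\varepsilon n/4.$$
Thus (C4) holds for generic $a$. The point is also well posed for generic $a$, because $\det M=1$ at $a=0$.

*Condition (C5):* Put $t=\lceil\varepsilon^{-2}\rceil$. Hoeffding's inequality and a union bound give the following with high probability. Any two nodes together have $(2p-p^2)n+O(n^{0.9})$ out-neighbors. Any $t$ nodes of $P$ together have $\gamma n-O(n^{0.9})$ out-neighbors in $\mathcal C$. Both numbers exceed $pn+\varepsilon n/3$, whereas all out-degrees are $pn+O(n^{0.9})$. The first bound settles $|J|\le t$, and the second settles $|J|>t$. ∎

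## VI. Identifiability Up to the Counting Bound

**Theorem 2.** *For every $\alpha>0$ there is $\kappa$ with the following property. Let $\mathcal B\cup\mathcal C=\{1,\dots,n\}$, with $|\mathcal B|=\beta n$, $|\mathcal C|=\gamma n$, and $\beta,\gamma\ge\alpha$. Include each directed edge independently with probability $p$. If*
$$\kappa\,\frac{\log n}{n}\le p\le\beta\gamma-n^{-1/100},$$
*then the following hold with high probability.*

1. *The structure is generically globally identifiable. Theorem 1, applied to the structure or its transpose, certifies this.*
2. *For generic $\theta$, the well-posed networks on the same nodes with at most $|E|$ edges and transfer matrix $\Phi(\theta)$ are exactly the cycle reversals of $G(\theta)$.*

*If $p\ge\beta\gamma+n^{-1/100}$, then with high probability the structure is not generically locally identifiable.*

*Proof.* Transposition preserves the distribution of the graph and both conclusions, so we may assume $|Q|\le|P|$. Lemmas 3 and 5 cover the stated range of $p$. Proposition 1 and Theorem 1 then give the first conclusion and show that every competitor in the second is a cycle reversal. Conversely, (4) preserves the transfer matrix and the number of edges.

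If $p\ge\beta\gamma+n^{-1/100}$, then $m>|\mathcal B||\mathcal C|$ with high probability. The Jacobian has more columns than rows and cannot have rank $m$. ∎

### A. The least number of excitations and measurements

Let $c(E)$ be the minimum of $|\mathcal B|+|\mathcal C|$ over all selections giving generic global identifiability. The selections may now depend on the graph.

**Corollary 1.** *Let $\kappa$ be the constant for $\alpha=1/3$, and let $\kappa\log n/n\le p\le1$. With high probability,*
$$c(E)=\big(\max\{1,2\sqrt p\}+O(n^{-1/100})\big)\,n,$$
*and $c(E)=n$ if $p\le1/4-2n^{-1/100}$. The same holds with local in place of global identifiability.*

*Proof.* With high probability no node is isolated. If a node is neither excited nor measured, rescaling its signal changes $G$ continuously and preserves $\Phi$. Local identifiability therefore requires $|\mathcal B|+|\mathcal C|\ge n$. The counting bound gives $|\mathcal B|+|\mathcal C|\ge2\sqrt m$, and concentration of $m$ completes the lower bound.

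If $p\le1/4-2\varepsilon$, apply Theorem 2 to complementary sets of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Otherwise take two sets that cover the nodes, each of size $\min\{n,\lceil n\sqrt{p+2\varepsilon}\,\rceil\}$. Either Theorem 2 applies, or both sets contain every node and $G=I-\Phi^{-1}$. ∎

At $p=1/2$ all directed graphs are equally likely. Almost every directed graph on $n$ nodes therefore has $c(E)=(\sqrt2+o(1))n$.

### B. The limits on the density

The lower limit in Theorem 2 has the correct order. Let $p=c\log n/n$ with $0<c<1$, and suppose that a fixed positive fraction of the nodes is unmeasured. With high probability, the number of unmeasured nodes without outgoing edges has order $n^{1-c}$, and most of them have an incoming edge. The coefficient of such an edge does not affect $\Phi$.

The exponent $1/100$ has not been optimized. The theorem makes no claim when $|p-\beta\gamma|<n^{-1/100}$.

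## VII. Transfer Functions and Conclusions

### A. Rational transfer functions

Let each edge carry a real rational function of $z$. Prescribe the numerator and denominator degrees separately for each edge, take monic denominators, and leave all other coefficients free. Strictly proper families are included.

**Proposition 2.** *Suppose that the scalar structure is generically globally identifiable. For generic coefficients in the prescribed family, $G(z)$ is the only well-posed rational network on $E$, of any orders, with its transfer matrix. If $P\cap Q=\emptyset$ and conclusion 2 of Theorem 2 holds, then every well-posed rational network with at most $m$ edges and this transfer matrix is a cycle reversal of $G(z)$.*

*Proof.* Let the scalar conclusions hold wherever a nonzero polynomial $\psi$ does not vanish. Evaluation at a fixed real frequency is a rational map from the real coefficients onto $\mathbb R^m$. Hence $\psi(\theta(z))$ is a nonzero rational function for generic coefficients.

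At all but finitely many frequencies, a competitor $G'(z)$ is defined and well posed, and the scalar conclusions apply. A competitor on $E$ thus agrees with $G(z)$ at infinitely many frequencies, and so agrees identically. For the second statement, the cycle reversals are given by finitely many rational formulas in $\theta$. One of them agrees with $G'(z)$ at infinitely many frequencies, and so agrees identically. ∎

The stable members of a family form an open set, so the proposition covers almost all of them. The negative part of Theorem 2 and the lower bounds in Corollary 1 are asserted only for the scalar formulation, since prescribing a competitor's orders supplies additional information.

### B. Conclusions

Local identifiability does not imply global identifiability [1], but a further rank computation can certify it. For random topologies, with linearly many excited and measured nodes that together cover the network, this certificate succeeds from logarithmic average degree almost up to the counting bound. In the same range, generic data determine the sparsest network up to cycle reversal. The behavior inside the remaining window, and efficient recovery near the bound, are not settled here.
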